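# A convex theory of optimal designs for correlated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent errors, the search for an exact optimal design can be replaced by a convex problem, at a loss that vanishes as the sample size grows. We prove the same for the best linear unbiased estimator under correlated errors. The regression functions are fixed and sufficiently smooth, and the design space is a convex body in $\mathbb R^d$. The covariance is known. It belongs to a class of isotropic kernels that contains all sums of Matérn kernels of bounded smoothness and range, with an arbitrary nugget.

To each design density we attach the information matrix of a continuous model whose noise level depends on the density. This matrix is concave in the density, and optimal densities are characterized by an equivalence theorem. Every exact design is dominated in the Loewner ordering by a density, and every density by an exact design, up to a factor that tends to one *uniformly over the class of covariances*. The result therefore covers ranges and nuggets that vary with the sample size, where the design affects the leading term of the variance. The noise level is defined by a location problem on a torus. For $d=1$ it has a closed form. If in addition the regression functions have one more derivative, quantile designs and an explicit estimator attain the bound at a polynomial rate.

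## 1 Introduction

The classical theory of optimal design rests on two facts. Approximate designs lead to a convex problem with an equivalence theorem, and rounding an approximate design to $n$ points costs little [see Kiefer and Wolfowitz (1960), Pukelsheim (2006)]. Both facts come from the additivity of information, which fails for correlated observations. Three substitutes have been developed.

The first keeps the covariance kernel fixed and compares a design with observation of the whole trajectory [see Sacks and Ylvisaker (1966, 1968), Ritter (1996), Dette, Pepelyshev and Zhigljavsky (2016, 2019)]. For triangular kernels, Dette, Konstantinou and Zhigljavsky (2017) determine the best linear unbiased estimator (BLUE) in continuous time and then discretize it. Their design points still come from a non-convex search, but they observe that the choice of points hardly matters for moderate $n$. This is typical of a fixed kernel, for which the sample eventually exhausts the information in the trajectory. If the correlation range is comparable to the distance between observations, or if there is a large measurement error, the trajectory is no longer an attainable benchmark and the design does matter.

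The second approach lets the kernel depend on $n$ [see Bickel and Herzberg (1979), Dette, Leonenko, Pepelyshev and Zhigljavsky (2009), Dette, Pepelyshev and Zhigljavsky (2013)]. These papers treat ordinary least squares under particular scalings, and the resulting criteria are in general not convex.

The third approach separates an uncorrelated component from the errors. It includes the random coefficient method of Fedorov (1996) and the virtual noise relaxation of Pázman, Hainy and Müller (2022), which covers several relaxations used for sensor selection [see Hainy, Müller and Pázman (2025)]. Virtual noise gives a convex upper bound and an equivalence theorem, but no guarantee that an exact design comes close to the bound. The variance it can separate is at most the smallest eigenvalue of the covariance matrix of all candidate points. Without a nugget, this eigenvalue tends to zero as the candidate grid is refined.

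In this paper we establish both classical facts for the BLUE. We assume a convex design space, smooth regression functions, and a known isotropic covariance that is a scale mixture of Gaussian kernels with bounded smoothness and controlled low frequencies. The precise conditions are (A1)–(A4) below. No Markov property is needed, and there is no lower bound on the range and no bound on the nugget. Like Dette, Konstantinou and Zhigljavsky (2017), we solve a continuous model first and discretize its BLUE. The difference is that our continuous model depends on the design. The short-range part of the error is replaced by white noise, whose precision at a point is the largest information per unit volume that the local sampling rate can deliver. To our knowledge, no convex design problem was previously known to be asymptotically exact uniformly over such a class.

Section 2 introduces the continuous model and proves the equivalence theorem. Section 3 contains the main result, Theorem 3.1, which compares densities and exact designs in both directions. Section 4 gives explicit results on an interval and some examples. Technical arguments are collected in the Appendix.

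Some of our tools come from other fields. Describing optimal point sets by a density and a cell problem is familiar from homogenization [see Buttazzo, Santambrogio and Varchon (2006)]. Lemma 3.2 is modelled on the IMS localization formula [see Cycon, Froese, Kirsch and Simon (1987)]. We also use an inequality of Vybíral (2020).

## 2 Optimal designs in a continuous model

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with the origin in its interior. An exact design $\tau=(x_1,\dots,x_n)\in\mathcal X^n$ yields the observations
$$Y_i=\theta^Tf(x_i)+\varepsilon(x_i)+\sigma e_i,\qquad i=1,\dots,n. \tag{2.1}$$
Here $f=(f_1,\dots,f_m)^T$ and $\sigma\ge0$. The $e_i$ are centered, have unit variance, and are uncorrelated with each other and with $\varepsilon$. The centered stationary field $\varepsilon$ has covariance function
$$K(x)=\int e^{2\pi i\omega\cdot x}S(\omega)\,d\omega,$$
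with an integrable spectral density $S(\omega)=s(|\omega|)$. We fix $\alpha>d$, $\Lambda>0$ and $r>(\alpha+d)/2$, and assume the following throughout.

- **(A1)** $s(t)=\int_0^\infty e^{-at^2}\rho(da)$ for a nonzero positive measure $\rho$.
- **(A2)** $t^\alpha s(t)$ is nondecreasing on $[1,\infty)$.
- **(A3)** $\int_{|\omega|\le1}S(\omega)\,d\omega\le\Lambda s(1)$.
- **(A4)** $f_1,\dots,f_m$ belong to the Sobolev space $H^r(\mathbb R^d)$ and are linearly independent on $\mathcal X$.

Conditions (A1)–(A3) are preserved under sums and positive multiples. For each $\kappa_0>0$ they hold, with a single $\Lambda$, for all Matérn densities
$$s(t)=c\,(\kappa^2+t^2)^{-\nu-d/2},\qquad c>0,\quad 0<2\nu\le\alpha-d,\quad \kappa\ge\kappa_0 .$$
They also allow a pole at the origin, that is, long-range dependence.

We write $\|\cdot\|_r$ for the norm of $H^r$, $\preceq$ for the Loewner ordering, and $g=\theta^Tf$. The letter $C$ denotes constants that depend only on $\mathcal X,f,r,\alpha,\Lambda$.

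A *configuration* $\mu$ is a finite list of points $x_i$ with weights $w_i$. Weights are real unless stated otherwise. Put $\mu(\varphi)=\sum w_i\varphi(x_i)$, $\hat\mu(\omega)=\sum w_ie^{-2\pi i\omega\cdot x_i}$ and
$$Q(\mu)=\int S|\hat\mu|^2+\sigma^2\sum|w_i|^2 .$$
This is the variance of $\sum w_iY_i$. The information matrix $M(\tau)=\mathbf X^T\mathbf\Sigma^{-}\mathbf X$ of the BLUE, where $\mathbf X$ is the design matrix and $\mathbf\Sigma$ the covariance matrix of the observations, satisfies
$$\theta^TM(\tau)\theta=\max_\mu\{2\mu(g)-Q(\mu)\}. \tag{2.2}$$
The maximum is over all weights on $\tau$. At a maximizer, both $\mu(g)$ and $Q(\mu)$ equal the left side.

### 2.1 Information per unit volume

For a frequency $\Omega\ge1$ define
$$S_\Omega(\omega)=s\big(\sqrt{|\omega|^2+\Omega^2}\big).$$
Let $K_\Omega$ and $Q_\Omega$ be defined like $K$ and $Q$, with $S_\Omega$ in place of $S$, and put $v_\Omega=K_\Omega(0)+\sigma^2$. We regard $K_\Omega$ as the short-range part of $K$. By (A1), both $S_\Omega$ and $S-S_\Omega$ are mixtures of Gaussians, so they are nonnegative and radially nonincreasing. By (A2),
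$$S_\Omega(\omega+\xi)\le(1+|\xi|/\Omega)^\alpha S_\Omega(\omega). \tag{2.3}$$

A *pattern* $P$ of period $p$ consists of points $y_1,\dots,y_N\in[0,p)^d$ with weights $a_j$, repeated along $p\mathbb Z^d$. Its *rate* is $N/p^d$. Its Fourier coefficients and its variance per unit volume are
$$c_k=p^{-d}\sum_ja_je^{-2\pi ik\cdot y_j/p},\qquad E_\Omega(P)=\sum_{k\in\mathbb Z^d}S_\Omega(k/p)|c_k|^2+\sigma^2p^{-d}\sum_j|a_j|^2 .$$
For $\lambda\ge0$ let
$$G_{\Omega,p}(\lambda)=\sup_P\{2c_0-E_\Omega(P)\},\qquad G_\Omega=\sup_{p>0}G_{\Omega,p},\qquad V_\Omega=1/G_\Omega ,$$
where $P$ runs over the patterns of period $p$ and rate at most $\lambda$, including the empty one. Thus $G_{\Omega,p}(\lambda)$ is the largest information per unit volume in a location model on a torus. It involves neither $f$ nor $\mathcal X$.

Rescaling the weights shows that $G_{\Omega,p}(\lambda)$ is the best constant in
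$$|c_0|^2\le G_{\Omega,p}(\lambda)\,E_\Omega(P). \tag{2.4}$$
This inequality extends to complex weights, because both sides split into the contributions of the real and imaginary parts. The following lemma is proved in Appendix A.3.

**Lemma 2.1.** *The function $G_\Omega$ is concave, continuous and nondecreasing, $G_\Omega(0)=0$, and*
$$\max\{s(\Omega),\,v_\Omega/\lambda\}\le V_\Omega(\lambda)\le s(\Omega)+v_\Omega/\lambda. \tag{2.5}$$
*For every $\eta>0$ there is $R_0=R_0(\eta,\alpha,d)$ such that $G_{\Omega,p}(\lambda)\ge(1-\eta)G_\Omega(\lambda)$ whenever $p\Omega\ge R_0$ and $\lambda p^d\ge R_0$.*

In particular, $V_\Omega(\lambda)$ is nonincreasing and $\lambda V_\Omega(\lambda)$ is nondecreasing.

### 2.2 The continuous model and an equivalence theorem

An *approximate design* is a probability density $h$ on $\mathcal X$. Given $n$ and $\Omega$, put $\gamma_h(x)=G_\Omega(nh(x))$, which is a bounded function. Consider the model
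$$dZ(x)=\gamma_h(x)^{1/2}\{\theta^Tf(x)+\varepsilon'(x)\}\,dx+dW(x),\qquad x\in\mathcal X, \tag{2.6}$$
where $\varepsilon'$ has covariance $K-K_\Omega$ and $dW$ is independent white noise.

Let $T$ be the positive semidefinite operator on $L^2(\mathcal X)$ with kernel $(K-K_\Omega)(x-y)$. The operator $I+T\gamma_h$ is invertible, because $I+\gamma_h^{1/2}T\gamma_h^{1/2}$ is. The information matrix of (2.6) is
$$\mathcal M(h)=\int_{\mathcal X}\gamma_hf_hf^T\,dx,\qquad f_h=(I+T\gamma_h)^{-1}f. \tag{2.7}$$
If it is nonsingular, the BLUE is $\mathcal M(h)^{-1}\int\gamma_h^{1/2}f_h\,dZ$.

For functions $u$ and $\lambda\ge0$ on $\mathbb R^d$ define, with the convention $0\cdot\infty=0$,
$$J_\lambda(u)=\int(S-S_\Omega)|\hat u|^2\,d\omega+\int u^2V_\Omega(\lambda)\,dx .$$
Functions on $\mathcal X$ are extended by zero. Then
$$\theta^T\mathcal M(h)\theta=\max_{u\in L^2(\mathcal X)}\Big\{2\int gu-J_{nh}(u)\Big\} \tag{2.8}$$
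and
$$\theta^T\mathcal M(h)\theta=\min_{z\in L^2(\mathcal X)}\Big\{\langle z,Tz\rangle+\int(g-Tz)^2\gamma_h\Big\}. \tag{2.9}$$
Indeed, $u_\theta=\gamma_h\theta^Tf_h$ satisfies $g-Tu_\theta=\theta^Tf_h$. It therefore solves the normal equations of both quadratic problems, and both values equal $\int gu_\theta=J_{nh}(u_\theta)$.

Let $\Phi$ be an information function in the sense of Pukelsheim (2006). It is thus nonnegative, isotonic, concave, positively homogeneous and upper semicontinuous. The $D$-, $A$-, $E$- and $c$-criteria are examples. A density is $\Phi$-*optimal* if it maximizes $\Phi(\mathcal M(h))$.

**Theorem 2.1.** *Assume (A1)–(A4) and let $\Omega\ge1$.*

*(a) The map $h\mapsto\mathcal M(h)$ is concave in the Loewner ordering, and a $\Phi$-optimal density exists.*

*(b) Suppose that $\mathcal M(h)$ is nonsingular and that $\Phi$ is differentiable there. Put $\Delta(x)=f_h^T(x)\nabla\Phi(\mathcal M(h))f_h(x)$. Then $h$ is $\Phi$-optimal if and only if there is $\zeta\ge0$ such that*
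$$nh(x)\in\operatorname*{arg\,max}_{\lambda\ge0}\{\Delta(x)G_\Omega(\lambda)-\zeta\lambda\}\quad\text{for almost all }x\in\mathcal X. \tag{2.10}$$

**Proof of Theorem 2.1.** By Lemma 2.1, (2.9) is a minimum of concave functions of $h$. It is also monotone in $\gamma_h$. Using the minimizer for $h$ in the problem for $h'$ gives
$$\mathcal M(h')\preceq\mathcal M(h)+\int f_hf_h^T(\gamma_{h'}-\gamma_h). \tag{2.11}$$

A bounded sequence in $L^1$ has a subsequence whose Cesàro means converge almost everywhere [Komlós (1967)]. By concavity there is therefore a maximizing sequence $h_k$ that converges almost everywhere to some $h$ with $\int h\le1$. Inequality (2.11) does not require $\int h=1$, so dominated convergence gives $\mathcal M(h_k)\preceq\mathcal M(h)+o(1)I$. Any probability density above $h$ is then optimal.

If (2.10) holds, then (2.11) and the concavity of $\Phi$ yield
$$\Phi(\mathcal M(h'))-\Phi(\mathcal M(h))\le\int\Delta(\gamma_{h'}-\gamma_h)\le\zeta n\int(h'-h)=0 .$$

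Conversely, let $h$ be optimal. We have $\gamma_{(1-t)h+th'}\ge\gamma_h+t(\gamma_{h'}-\gamma_h)$. The derivative of (2.7) at $t=0$ along the segment on the right is the integral in (2.11). Hence $\int\Delta(\gamma_{h'}-\gamma_h)\le0$. Since $G_\Omega$ is nondecreasing, $h$ maximizes the concave functional $\int\Delta G_\Omega(nh')$ subject to $h'\ge0$ and $\int h'\le1$.

Slater's condition holds. So for some $\zeta\ge0$, the density $h$ maximizes $\int\{\Delta G_\Omega(nh')-\zeta nh'\}$ over all integrable $h'\ge0$. Replacing $h$ by a rational constant on an arbitrary measurable set gives (2.10). $\Box$

## 3 Exact designs for finite sample size

We now show that the convex problem of Section 2 and the exact design problem have almost the same attainable information matrices.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is $R\ge1$, depending only on $\delta,\mathcal X,f,r,\alpha,\Lambda$, with the following property. Assume (A1)–(A4), let $\sigma\ge0$ be arbitrary, and let*
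$$R\le\Omega\le n^{1/d}/R .$$

*(a) For every $n$-point design $\tau$ there is a density $h$ with $\mathcal M(h)\succeq(1-\delta)M(\tau)$.*

*(b) For every density $h$ there is an $n$-point design $\tau$ with $M(\tau)\succeq(1-\delta)\mathcal M(h)$.*

The choice $\Omega=n^{1/(2d)}$ is admissible for all $n\ge R^{2d}$, whatever the covariance in the class. Theorems 2.1 and 3.1 immediately give the following.

**Corollary 3.1.** *Let the assumptions of Theorem 3.1 hold.*

*(a) For every information function $\Phi$, the design $\tau^*$ obtained in Theorem 3.1(b) from a $\Phi$-optimal density $h^*$ satisfies*
$$\Phi(M(\tau^*))\ge(1-\delta)\,\Phi(\mathcal M(h^*))\ge(1-\delta)^2\sup_{\tau\in\mathcal X^n}\Phi(M(\tau)).$$

*(b) For every convex combination $\sum_jt_jM(\tau_j)$ of information matrices of $n$-point designs, there is one $n$-point design $\tau$ with $M(\tau)\succeq(1-\delta)^2\sum_jt_jM(\tau_j)$.*

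The rest of this section proves Theorem 3.1.

### 3.1 Preliminary estimates

Multiplying $K$ and $\sigma^2$ by a constant divides $M$ and $\mathcal M$ by that constant. We may therefore assume
$$s(1)+v_\Omega/n=1. \tag{3.1}$$
Then (2.5) gives $V_\Omega(\lambda)\le1+n/\lambda$. Let $h_0$ be the uniform density on $\mathcal X$.

**Lemma 3.1.** *Let $\mu$ have at most $n$ points, let $u\in L^2(\mathcal X)$ and let $\int\lambda\le n$. Under (3.1), every $\varphi\in H^r$ satisfies*
$$|\mu(\varphi)|^2\le C\|\varphi\|_r^2\,Q(\mu),\qquad\Big|\int\varphi u\Big|^2\le C\|\varphi\|_r^2\,J_\lambda(u).$$
*Moreover, $M(\tau)\preceq CI$ and $\mathcal M(h)\preceq CI$ for all $\tau$ and $h$, and $\mathcal M(h_0)\succeq I/C$.*

**Proof of Lemma 3.1.** Suppose first that $s(1)\ge1/2$. Then $S(\omega)\ge(1+|\omega|)^{-\alpha}/2$. Since $V_\Omega\ge s(\Omega)\ge S_\Omega$, we have $J_\lambda(u)\ge\int S|\hat u|^2$. Both inequalities now follow from Cauchy–Schwarz.

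Otherwise $v_1\ge v_\Omega\ge n/2$. Apply inequality (A.1) of the Appendix, with $\Omega=1$, to the weights $w_ie^{-2\pi i\omega\cdot x_i}$. Together with (2.3) it gives $|\hat\mu(\omega)|^2\le2(1+|\omega|)^\alpha Q(\mu)$. By (2.5),
$$|\hat u(\omega)|^2\le\|u\|_{L^1}^2\le n\int u^2/\lambda\le2J_\lambda(u).$$
Both inequalities follow because $\int|\hat\varphi|(1+|\omega|)^{\alpha/2}\le C\|\varphi\|_r$.

The upper bounds for the matrices follow from (2.2) and (2.8). Finally, (A3) and (3.1) give $J_{nh_0}(u)\le C\int u^2$ for $u\in L^2(\mathcal X)$. Taking a small multiple of $g1_{\mathcal X}$ in (2.8) and using (A4) gives the lower bound. $\Box$

It suffices to prove two additive statements, for every small $\eta>0$ and for $R$ large in terms of $\eta$:
$$\text{for each }\tau\text{ there is }h\text{ with }\ \mathcal M(h)\succeq M(\tau)-C\eta I, \tag{3.2}$$
$$\text{for each }h\text{ there is }\tau\text{ with }\ M(\tau)\succeq\mathcal M(h)-C\eta I. \tag{3.3}$$
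Indeed, by concavity the density $h_\delta=(1-\delta)h+\delta h_0$ satisfies $\mathcal M(h_\delta)\succeq(1-\delta)\mathcal M(h)+\delta I/C$. Let $\eta$ be a small multiple of $\delta$. Then part (a) follows on replacing the density in (3.2) by $h_\delta$, and part (b) follows on applying (3.3) to $h_\delta$.

We shall use two properties of $J$. For $t\ge1$ write $u^t(x)=t^du(tx)$. For every such $t$ and every probability density $\psi$,
$$J_{\lambda^t}(u^t)\le t^dJ_\lambda(u),\qquad J_{\psi*\lambda}(\psi*u)\le J_\lambda(u). \tag{3.4}$$
The first inequality follows by a change of variables from the monotonicity of $S-S_\Omega$ and $V_\Omega$. The second follows from $|\hat\psi|\le1$ and
$$(\psi*u)^2\le\{\psi*(u^2V_\Omega(\lambda))\}\,\{\psi*G_\Omega(\lambda)\}\le\{\psi*(u^2V_\Omega(\lambda))\}\,G_\Omega(\psi*\lambda).$$

### 3.2 From exact to approximate designs

Let $D=(-\frac12,\frac12)^d$ and $\psi_q=q^{-d}\psi(\cdot/q)$. The next lemma bounds the short-range variance of any estimator from below in terms of local sampling rates. It is proved in Appendix A.2.

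**Lemma 3.2.** *For every $\eta>0$ there are $R_1=R_1(\eta,\alpha,d)$ and a smooth even probability density $\psi$, supported in $D$ and depending only on $\eta$ and $d$, with the following property. Let $q\Omega\ge R_1$, let $\mu$ be a configuration, and put $\lambda(x)=q^{-d}\#\{i:x_i\in x+qD\}$. Then*
$$\int\frac{(\psi_q*\mu)^2}{G_{\Omega,q}(\lambda)}\,dx\le(1+\eta)\,Q_\Omega(\mu).$$
*The same holds for a pattern of any period, with the mean over a period on the left and $E_\Omega$ on the right.*

Fix $\eta$ and this $\psi$. Choose $c_{\mathcal X}$ with $D\subset c_{\mathcal X}\mathcal X$ and put $t=1+c_{\mathcal X}q$. By convexity, $\mathcal X+qD\subset t\mathcal X$. Hence, for a configuration or function $\mu$ on $\mathcal X$, the function
$$\tilde\mu=(\psi_q*\mu)^t$$
is supported in $\mathcal X$. It satisfies $\int g\tilde\mu=\mu(g_q)$, where $g_q=\psi_q*g(\cdot/t)$. Translations and dilations are strongly continuous on $H^r$. We can therefore fix $q$, independently of the covariance and of $n$, so that
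$$t^d\le1+\eta,\qquad\|g_q-g\|_r\le\eta\quad\text{for }|\theta|=1. \tag{3.5}$$

**Proof of (3.2).** Let $\Omega\ge R_1/q$. Given $\tau$, take $\lambda$ from Lemma 3.2 and put $h=\lambda^t/n$. This is a probability density on $\mathcal X$, and it does not depend on $\theta$.

Let $|\theta|=1$ and let $\mu$ attain (2.2), so that $Q(\mu)\le C$. By (3.4), Lemma 3.2 and $G_{\Omega,q}\le G_\Omega$,
$$J_{nh}(\tilde\mu)\le t^d\Big\{\int(S-S_\Omega)|\hat\mu|^2+(1+\eta)Q_\Omega(\mu)\Big\}\le(1+\eta)^2Q(\mu).$$
Lemma 3.1 and (3.5) give $|\int g\tilde\mu-\mu(g)|\le C\eta$. Inserting $\tilde\mu$ in (2.8) proves (3.2). $\Box$

### 3.3 From approximate to exact designs

We shall discretize the BLUE of the continuous model by using a good pattern in each small cube. The discretization error of a pattern is measured with the full spectral density, by
$$A(P)=\sum_{k\ne0}S(k/p)|c_k|^2+\sigma^2p^{-d}\sum_ja_j^2 .$$
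At low frequencies $S$ can be much larger than $S_\Omega$, so a pattern that is nearly optimal for $E_\Omega$ need not have small $A(P)$. The first of the next two lemmas removes this difficulty, and the second joins different patterns. They are proved in Appendices A.4 and A.5.

**Lemma 3.3.** *For every $\eta>0$ there is $R_2=R_2(\eta,\alpha,d)$ with the following property. For each $\Omega\ge1$ there is $p\le1/\Omega$ such that, for every $\lambda\ge(R_2\Omega)^d$, some pattern $P$ of period $p$ and rate at most $\lambda$ satisfies*
$$c_0=1,\qquad|c_k|^2\le2(1+|k|)^\alpha\quad(k\in\mathbb Z^d), \tag{3.6}$$
*and $s(\Omega)+A(P)\le(1+\eta)V_\Omega(\lambda)$.*

For a compactly supported function $u$, let $uP$ be the configuration obtained by multiplying each weight of $P$ by the value of $u$ at its point. A sum of configurations means their concatenation.

**Lemma 3.4.** *Let $s(1)\le1$. Let $\chi_1,\dots,\chi_N$ be smooth nonnegative functions with sum one on $\mathcal X$, and let $u$ be smooth and supported in $\mathcal X$. Let $P_1,\dots,P_N$ be patterns of a common period $p\le1/2$ that satisfy (3.6) and $A(P_j)\le B$. Then $\mu=\sum_ju\chi_jP_j$ satisfies*
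$$Q(\mu)\le\int S|\hat u|^2+\sum_jA(P_j)\int u^2\chi_j+O(p),\qquad\mu(\varphi)=\int\varphi u+O(p)$$
*for every smooth $\varphi$. The implied constants depend only on $\mathcal X,\alpha,\Lambda,B,\varphi$, the $\chi_j$, and bounds for finitely many derivatives of $u$.*

**Proof of (3.3).** *Step 1: smoothing.* Given $h$ and $|\theta|=1$, put $u=\widetilde{u_\theta}$ and $\lambda=n\tilde h$. By (3.4), (3.5) and Lemma 3.1,
$$2\int gu-J_\lambda(u)\ge\theta^T\mathcal M(h)\theta-C\eta,\qquad J_\lambda(u)\le C. \tag{3.7}$$
Each derivative of $u$ and of $\lambda/n$ has a bound that depends on $\eta$ but not on $h,n,\Omega,K$ or $\sigma$. For $\lambda/n$ this holds because $\int h=1$. For $u$ it follows from Lemma 3.1, applied to $u_\theta$ and the translates of the derivatives of $\psi_q$.

*Step 2: the design.* Take a grid of cubes of side $b\le1$, and let $B_j$ be the concentric cubes of side $(1+\eta)b$. Let $\chi_j$ be a smooth partition of unity subordinate to the $B_j$, and keep the indices for which $B_j$ meets $\mathcal X$. By Step 1 we can fix $b$ in terms of $\eta$ so that $\lambda/n$ varies by at most $\eta$ on each $B_j$. The numbers $\lambda_j=\eta n+\sup_{B_j}\lambda$ then satisfy $\sum_j\lambda_jb^d\le(1+C\eta)n$.

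If $p\le\eta b$, a pattern of period $p$ and rate at most $\lambda'$ has at most $\lambda'(1+2\eta)^db^d$ points in $B_j$. So for a suitable constant $C_1$, patterns with rates at most $\lambda_j'=\lambda_j/(1+C_1\eta)$ place at most $n$ points in the cubes altogether.

For large $R$ we have $1/\Omega\le\eta b$ and $\lambda_j'\ge(R_2\Omega)^d$. Lemma 3.3 then gives patterns $P_j$ with rates at most $\lambda_j'$ and a common period $p\le1/R$ such that
$$s(\Omega)+A(P_j)\le(1+\eta)V_\Omega(\lambda_j')\le(1+C\eta)V_\Omega(\lambda_j)\le C/\eta. \tag{3.8}$$
Let $\tau$ consist of the points of $P_j$ in $B_j\cap\mathcal X$, for all $j$, completed arbitrarily to $n$ points. This design does not depend on $\theta$.

*Step 3: the weights.* The configuration $\mu=\sum_ju\chi_jP_j$ is carried by $\tau$. We have $\int S_\Omega|\hat u|^2\le s(\Omega)\int u^2$, and $\lambda_j\ge\lambda$ on $B_j$. Lemma 3.4 and (3.8) therefore give
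$$Q(\mu)\le\int(S-S_\Omega)|\hat u|^2+\sum_j\{s(\Omega)+A(P_j)\}\int u^2\chi_j+O(p)\le(1+C\eta)J_\lambda(u)+O(p).$$
For large $R$ the term $O(p)$ is at most $\eta$, and in particular $Q(\mu)\le C$.

Approximate $f_1,\dots,f_m$ within $\eta$ in $H^r$ by fixed smooth functions. Lemma 3.4 for these functions and Lemma 3.1 for the remainders give $|\mu(g)-\int gu|\le C\eta$ for large $R$. Together with (3.7) this yields
$$2\mu(g)-Q(\mu)\ge\theta^T\mathcal M(h)\theta-C\eta. \tag{3.9}$$
Now (3.3) follows from (2.2), and Theorem 3.1 is proved. $\Box$

**Remark 3.1.**

(a) The proof also provides an estimator. The weights of $\mu$ are linear in $\theta$, say $\theta^T\mathbf w_i$ with $\mathbf w_i\in\mathbb R^m$. Put
$$\hat\theta_n=\mathbf B^{-1}\sum_i\mathbf w_iY_i,\qquad\mathbf B=\sum_i\mathbf w_if^T(x_i), \tag{3.10}$$
and $\mathbf Q=\operatorname{Var}(\sum\mathbf w_iY_i)$. Inequality (3.9), applied to $h_\delta$, gives $\mathbf B+\mathbf B^T-\mathbf Q\succeq(1-\delta)\mathcal M(h)$. If $\mathcal M(h)$ is nonsingular, then so are $\mathbf B$ and, by Lemma 3.1, $\mathbf Q$. The estimator is then unbiased, and
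$$\operatorname{Var}(\hat\theta_n)^{-1}=\mathbf B^T\mathbf Q^{-1}\mathbf B\succeq\mathbf B+\mathbf B^T-\mathbf Q\succeq(1-\delta)\mathcal M(h).$$

(b) Consider a triangular kernel $u(t)v(t')$, $t\le t'$, with $u,v>0$ and $u/v$ strictly increasing. Dividing the observations by $\sqrt{uv}$ and using the time $z=\frac12\log(u/v)$ turns it into $e^{-|z-z'|}$. These kernels are therefore covered whenever the transformed regression functions satisfy (A4).

(c) Theorem 3.1 concerns the leading order of the information matrix. It does not describe the second-order term that Sacks and Ylvisaker studied for a fixed kernel. For $d\ge2$ we give no rate and no closed form for $G_\Omega$. In that case (2.5) determines $G_\Omega$ within a factor two, and Lemma 2.1 determines it to any accuracy from a finite location problem.

## 4 Explicit results and examples

### 4.1 Models on an interval

For $d=1$ the location problem is solved by equally spaced points with equal weights. Optimality of the rectangle rule is classical for many periodic function classes [see Zhensykbaev (1981), Babenko (2014)]. Appendix A.6 gives a short proof of the version needed here. It combines the interpolation argument of Cohn and Kumar (2007), who treat equal weights, with the inequality of Vybíral (2020).

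**Lemma 4.1.** *If $d=1$, then*
$$V_\Omega(\lambda)=\frac{\sigma^2}{\lambda}+\sum_{k\in\mathbb Z}S_\Omega(k\lambda)=\frac1\lambda\Big\{\sigma^2+\sum_{j\in\mathbb Z}K_\Omega(j/\lambda)\Big\}.$$

The convex problem is thus explicit, and so is the rounding. Given $h$, and with the smoothing of Section 3.2, define the rate, the points and the weights by
$$\lambda=n\{(1-\eta)\tilde h+\eta h_0\},\qquad\int_{-\infty}^{x_i}\lambda=i-\tfrac12,\qquad\mathbf w_i=\frac{\widetilde{\gamma_hf_h}(x_i)}{\lambda(x_i)}. \tag{4.1}$$

**Theorem 4.1.** *Let $d=1$ and $\Omega=\sqrt n$. Assume (A1)–(A4) and $f_j\in H^{r+1}(\mathbb R)$ for all $j$. There are $C,c>0$, depending only on $\mathcal X,f,r,\alpha,\Lambda$, such that both conclusions of Theorem 3.1 hold for $Cn^{-c}\le\delta<1$. In part (b) and in the estimator (3.10) one may use the points and weights (4.1), computed from $h_\delta$ with $\eta$ a small fixed multiple of $\delta$.*

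**Proof of Theorem 4.1.** Assume (3.1), and write $O^*$ for bounds that hold up to a factor $\eta^{-C}$. The construction in Appendix A.2 gives $R_1=O^*(1)$, and the same bound for each fixed derivative of $\psi$. We may take $f$ to be compactly supported. The extra derivative then allows $q$ in (3.5) to be a fixed multiple of $\eta$. Hence (3.2) holds for $n\ge\eta^{-C}$.

For (3.3), take $u=\widetilde{u_\theta}$ and $\lambda$ from (4.1). The change in $\lambda$ increases $J_\lambda(u)$ by a factor of at most $(1-\eta)^{-1}$, so (3.7) remains true. On $\mathcal X$ the functions $u$, $\lambda/n$, $n/\lambda$ and $V_\Omega(\lambda)$ are bounded and Lipschitz, with constants $O^*(1)$. For the last one we use the monotonicity of $V_\Omega(\lambda)$ and $\lambda V_\Omega(\lambda)$.

Each $x_i$ lies in its own interval of $\lambda$-mass one and length $O^*(1/n)$. So every Lipschitz function $F$ satisfies
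$$\sum_i\frac{F(x_i)}{\lambda(x_i)}=\int_{\mathcal X}F+O^*\Big(\frac{\|F\|_\infty+\|F'\|_\infty}{n}\Big). \tag{4.2}$$
Let $\mu$ have the weights $w_i=u(x_i)/\lambda(x_i)$. Then $\mu(g)=\int gu+O^*(1/n)$ and $|\hat\mu-\hat u|(\omega)=O^*((1+|\omega|)/n)$.

The function $K_\Omega$ is nonnegative and decreasing in $|x|$. Hence
$$Q_\Omega(\mu)\le\sum_iw_i^2\Big\{\sigma^2+\sum_jK_\Omega(x_i-x_j)\Big\}.$$
If $|x_j-x_i|\le n^{-1/3}$, then $|x_j-x_i|\ge|j-i|/\lambda'$, where $\lambda(x_i)\le\lambda'=(1+O^*(n^{-1/3}))\lambda(x_i)$. By Lemma 4.1, these terms and $\sigma^2$ contribute at most $\lambda'V_\Omega(\lambda(x_i))$ to the braces. By (A2),
$$\int x^2K_\Omega(x)\,dx=-\frac{s'(\Omega)}{4\pi^2\Omega}\le\frac{Cs(\Omega)}n .$$
Comparison with an integral shows that the remaining terms contribute $O^*(n^{2/3})s(\Omega)$. Using $s(\Omega)\le V_\Omega$ and (4.2), we obtain
$$Q_\Omega(\mu)\le\int u^2V_\Omega(\lambda)+O^*(n^{-1/3}).$$

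Next, $\int(S-S_\Omega)|\hat\mu-\hat u|^2=O^*(n^{-1/5})$. For $|\omega|\le n^{3/5}$ this follows from the bound on $|\hat\mu-\hat u|$ and (A3). For $|\omega|>n^{3/5}$, (A2) gives $S-S_\Omega\le Cn^{-1/5}S_\Omega$, and $\int S_\Omega|\hat\mu-\hat u|^2=O^*(1)$.

Altogether $Q(\mu)\le J_\lambda(u)+O^*(n^{-1/10})$. Thus (3.9) holds for $n\ge\eta^{-C}$, and the reduction in Section 3.1 completes the proof. $\Box$

### 4.2 Short-range dependence

Let $K^0$ be a fixed Matérn kernel on $\mathbb R^d$ and fix $\sigma$. Put $K(x)=K^0(x/\ell)$, where $n\ell^d=\beta>0$ is fixed. For $d=1$ this is the scaling of Bickel and Herzberg (1979). Let $G^0$ be defined as in Section 2.1, with the spectral density of $K^0$ in place of $S_\Omega$.

**Corollary 4.1.** *Assume (A4) with $\alpha=2\nu+d$, where $\nu$ is the smoothness of $K^0$. For every $\delta\in(0,1)$ and all large $n$, both conclusions of Theorem 3.1 hold with $\mathcal M(h)$ replaced by*
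$$\ell^{-d}\int_{\mathcal X}f(x)f^T(x)\,G^0(\beta h(x))\,dx. \tag{4.3}$$

**Proof.** Take $\Omega=\ell^{-1/2}$, which is admissible for large $n$. The form of the Matérn density gives $(1-O(\ell))S\le S_\Omega\le S$. By a change of scale, $G_\Omega(\lambda)=(1+O(\ell))\ell^{-d}G^0(\ell^d\lambda)$ uniformly in $\lambda$. Also
$$\|T\|\,\|\gamma_h\|_\infty\le\sup(S-S_\Omega)/s(\Omega)=O(\ell).$$
So $\mathcal M(h)$ and (4.3) agree up to a factor $1+O(\ell)$ in the Loewner ordering. $\Box$

As a limit of concave functions, $G^0$ is concave. The proof of Theorem 2.1 applies to (4.3) with $T=0$ and $f_h=f$.

**Example 4.1.** Let $\mathcal X=[-1,1]$ and $y=1/(2\lambda)$. For $K^0(x)=e^{-|x|}$ and for the non-Markov kernel $K^0(x)=(1+|x|)e^{-|x|}$, Lemma 4.1 gives, respectively,
$$G^0(\lambda)=\frac{\lambda}{\sigma^2+\coth y},\qquad G^0(\lambda)=\frac{\lambda}{\sigma^2+\coth y+y/\sinh^2y}.$$
In both cases $G^0$ is strictly increasing and has slope $1/(1+\sigma^2)$ at zero.

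For $f(x)=x$, condition (2.10) shows that there is $\zeta>0$ such that the optimal density vanishes for $x^2<\zeta(1+\sigma^2)$ and solves
$$x^2\,(G^0)'(\beta h(x))=\zeta$$
elsewhere. It therefore leaves a central gap for every $\beta$.

For $f(x)=(1,x)^T$, the $D$-efficiency of the uniform density in (4.3) tends to $1/\sqrt3$ as $\beta\to0$. This follows because $G^0(\beta h)/\beta$ increases to $h/(1+\sigma^2)$. In this regime the loss from a poor design does not disappear as $n$ grows.

## Appendix: Technical details

### A.1 A trace inequality

Let $e_1,\dots,e_N$ be unit vectors in a Hilbert space and let the $w_i$ be real. The self-adjoint operator $H=\sum w_ie_ie_i^*$ has rank at most $N$, so $\operatorname{tr}H^2\ge(\operatorname{tr}H)^2/N$. This is the inequality of Vybíral (2020):
$$\sum_{i,j}w_iw_j|\langle e_i,e_j\rangle|^2\ge\frac1N\Big(\sum_iw_i\Big)^2 .$$
A Gaussian kernel is the square of a Gaussian kernel, and $K_\Omega$ is a mixture of Gaussian kernels. Applying Cauchy–Schwarz to the nugget term, we obtain
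$$Q_\Omega(\mu)\ge v_\Omega|\hat\mu(0)|^2/N \tag{A.1}$$
for every configuration with $N$ points. Complex weights are covered by separating real and imaginary parts.

### A.2 Proof of Lemma 3.2

Choose a smooth even $\chi\ge0$, supported in $D$, with $\int\chi^2=1$ and $(\int\chi)^{-2}\le1+\eta/2$. Its derivatives of order $j$ can be taken to be $O(\eta^{-j})$. Put $\psi=\chi/\int\chi$.

For $x\in\mathbb R^d$, let $\mu_x$ consist of the points in $x+qD$, with weights $w_i(x)=q^{-d/2}\chi((x_i-x)/q)w_i$. Repeating $\mu_x$ with period $q$ gives a pattern of rate $\lambda(x)$ with coefficients $q^{-d}\hat\mu_x(k/q)$. Multiplying (2.4) by $q^d$ gives
$$\Big(\int\chi\Big)^2\frac{(\psi_q*\mu)^2(x)}{G_{\Omega,q}(\lambda(x))}\le q^{-d}\sum_kS_\Omega(k/q)|\hat\mu_x(k/q)|^2+\sigma^2\sum_iw_i(x)^2 .$$
By Plancherel's theorem in $x$, the integral of the right side equals
$$\int|\hat\mu(\omega)|^2\sum_kS_\Omega(k/q)|\hat\chi(k-q\omega)|^2\,d\omega+\sigma^2\sum_iw_i^2 .$$
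Parseval's identity on $D$ gives $\sum_k|\hat\chi(k-z)|^2=1$ for all $z$. By (2.3) and the decay of $\hat\chi$, for $q\Omega\ge1$ the inner sum is at most
$$S_\Omega(\omega)\sum_k\Big(1+\frac{|k-q\omega|}{q\Omega}\Big)^\alpha|\hat\chi(k-q\omega)|^2\le\Big(1+\frac{C_\chi}{q\Omega}\Big)S_\Omega(\omega).$$
Here $C_\chi$ is controlled by finitely many derivatives of $\chi$, and is therefore polynomial in $1/\eta$. This proves the first assertion.

For a pattern of period $p$, use Parseval's identity over a period in place of Plancherel's theorem. The measure $|\hat\mu(\omega)|^2d\omega$ is then replaced by $\sum_l|c_l|^2\delta_{l/p}$, and the rest is unchanged. $\Box$

### A.3 Proof of Lemma 2.1

*Elementary bounds.* Clearly $E_\Omega(P)\ge s(\Omega)c_0^2$. Apply (A.1) to $L^d$ periods of $P$, divide by $(Lp)^d$ and let $L\to\infty$. By Poisson summation the left side tends to $E_\Omega(P)$. Hence $E_\Omega(P)\ge v_\Omega c_0^2/\lambda$ if the rate is at most $\lambda$. The least concave majorant $\bar G$ of $G_\Omega$ thus satisfies
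$$\bar G(\lambda)\le\min\{1/s(\Omega),\ \lambda/v_\Omega\}. \tag{A.2}$$

Now let $p\Omega\ge R_0$ and $\lambda p^d\ge R_0\ge2$. Take $N=\lfloor\lambda p^d\rfloor$ independent uniform points with weights $p^d/N$. Then $c_0=1$ and $\mathbb E|c_k|^2=1/N$ for $k\ne0$. By (2.3), $p^{-d}\sum_kS_\Omega(k/p)\le(1+\sqrt d/R_0)^\alpha K_\Omega(0)$. Therefore
$$1/G_{\Omega,p}(\lambda)\le(1+C/R_0)\{s(\Omega)+v_\Omega/\lambda\}. \tag{A.3}$$
In this proof $C$ depends only on $\alpha$ and $d$.

We show that $G_{\Omega,p}(\lambda)\ge(1-3\eta)\bar G(\lambda)$ for large $R_0$. Letting $p\to\infty$ then gives $G_\Omega=\bar G$, and all assertions follow from this, (A.2) and (A.3).

*Case 1: $s(\Omega)\bar G(\lambda)\le\eta$.* By (A.2), the braces in (A.3) are at most $(1+\eta)/\bar G(\lambda)$. The claim follows.

*Case 2: $s(\Omega)\bar G(\lambda)>\eta$.* Put $L=\lfloor\sqrt{R_0}\rfloor$ and $q=p/L$, so that $q\Omega\ge\sqrt{R_0}\ge R_1$. Let $\bar G_q$ be the least concave majorant of $G_{\Omega,q}$. It is nondecreasing.

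For any pattern $P$, the mean of $\psi_q*P$ is $c_0$, and the mean of the local rate in Lemma 3.2 is the rate $\lambda'$ of $P$. That lemma, Cauchy–Schwarz and Jensen's inequality give $c_0^2\le(1+\eta)\bar G_q(\lambda')E_\Omega(P)$. Hence $\bar G\le(1+\eta)\bar G_q$.

The value $\bar G_q(\lambda)$ is a supremum over two-point mixtures. So there are $t_1,t_2\ge0$ with sum one, and patterns $P_1,P_2$ of period $q$ with rates at most $\lambda_1\le\lambda_2$, such that
$$t_1\lambda_1+t_2\lambda_2=\lambda,\qquad t_1b_1+t_2b_2\ge(1-2\eta)\bar G(\lambda).$$
Here the weights are scaled so that $b_i=c_0(P_i)=E_\Omega(P_i)$, and $0\le b_i\le1/s(\Omega)$.

Cut the torus of side $p$ into $L$ parallel layers of thickness $q$. Let slab 2 consist of $\lfloor t_2L\rfloor$ consecutive layers and slab 1 of the others. Choose smooth periodic functions $0\le\chi_i\le1$, supported in slab $i$ and equal to one outside its two outer layers, with derivatives of order $j$ bounded by $C_jq^{-j}$. Translate $P_i$ by independent uniform vectors $z_i\in[0,q)^d$, and put
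$$P=\chi_1P_1(\cdot-z_1)+\chi_2P_2(\cdot-z_2),$$
keeping only the points in the respective slabs. This pattern has period $p$ and rate at most $\lambda$.

Let $\hat\chi_i(k)$ denote the Fourier coefficients of $\chi_i$. Then $\mathbb Ec_0(P)=\sum_ib_i\hat\chi_i(0)$ and
$$\mathbb E|c_k(P)|^2=\Big|\sum_ib_i\hat\chi_i(k)\Big|^2+\sum_i\sum_{l\ne0}|c_l(P_i)|^2|\hat\chi_i(k-Ll)|^2 .$$
For the first term use $S_\Omega\le s(\Omega)$ and $\chi_1\chi_2=0$. For the second use (2.3). The expected nugget term is the sum of those of the $P_i$, multiplied by the means of $\chi_i^2$. We obtain
$$\mathbb E\,E_\Omega(P)\le\sum_iE_\Omega(P_i)\sum_k\Big(1+\frac{|k|}{p\Omega}\Big)^\alpha|\hat\chi_i(k)|^2\le\sum_ib_i\Big\{\hat\chi_i(0)+\frac C{q\Omega}\Big\}.$$
The last step uses $\chi_i^2\le\chi_i$ and $\sum_k(1+|k|/L)^\alpha|\hat\chi_i(k)|^2\le C$.

Since $\hat\chi_i(0)\ge t_i-3/L$, it follows that
$$G_{\Omega,p}(\lambda)\ge\mathbb E\{2c_0(P)-E_\Omega(P)\}\ge t_1b_1+t_2b_2-\frac{C}{s(\Omega)\sqrt{R_0}}\ge\Big(1-2\eta-\frac C{\eta\sqrt{R_0}}\Big)\bar G(\lambda).$$
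This proves the claim for large $R_0$. $\Box$

### A.4 Proof of Lemma 3.3

The idea is to move the cutoff to a band of frequencies on which $s$ is almost constant. Let $\eta\le1$. Take $R_0\ge1$ from Lemma 2.1, applied with $\eta/3$. Choose $L\ge1$ with $(1+L^{-2})^{\alpha/2}\le1+\eta$, and an integer
$$N\ge2(1+LR_0)^\alpha(3LR_0)^d/\eta .$$
Put $t_i=(2LR_0)^i\Omega$. Since $s$ is positive and decreasing, there is $0\le i<N$ with
$$s(t_i)-s(t_{i+1})\le s(\Omega)/N .$$
Set $p=1/t_i$, $\Omega'=R_0t_i$ and $R_2=R_0(2LR_0)^N$.

Let $\lambda\ge(R_2\Omega)^d$. Then $p\Omega'=R_0$ and $\lambda p^d\ge R_0$. By Lemma 2.1 there is a pattern $P$ of period $p$ and rate at most $\lambda$ with
$$c_0=1,\qquad E_{\Omega'}(P)\le(1+\eta)V_{\Omega'}(\lambda).$$
Multiply its weights by $e^{-2\pi ik\cdot y_j/p}$ and apply (2.4) and (2.3). This gives $|c_k|^2V_{\Omega'}(\lambda)\le(1+|k|)^\alpha E_{\Omega'}(P)$, which proves (3.6).

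For $|k|>LR_0$, (A2) gives $S(k/p)\le(1+\eta)S_{\Omega'}(k/p)$. For $0<|k|\le LR_0$, both $S(k/p)$ and $S_{\Omega'}(k/p)$ lie between $s(t_{i+1})$ and $s(t_i)$. By (3.6) and the choice of $N$,
$$A(P)\le(1+\eta)E_{\Omega'}(P)-s(\Omega')+\eta s(\Omega)\le V_{\Omega'}(\lambda)-s(\Omega')+3\eta V_{\Omega'}(\lambda)+\eta s(\Omega).$$
Both $V_\Omega(\lambda)$ and $V_\Omega(\lambda)-s(\Omega)$ are nonincreasing in $\Omega$. Indeed, they are the infima over patterns with $c_0=1$ of $E_\Omega$ with and without its term $k=0$. Hence $A(P)\le(1+4\eta)V_\Omega(\lambda)-s(\Omega)$. Replacing $\eta$ by $\eta/4$ completes the proof. $\Box$

### A.5 Proof of Lemma 3.4

Put $u_k=u\sum_jc_k(P_j)\chi_j$ and $m_k=\sum_j|c_k(P_j)|^2$. Then $u_0=u$, and
$$|\hat u_k(\xi)|^2=O\big(m_k(1+|\xi|)^{-l}\big)$$
for every fixed $l$. Poisson summation gives $\hat\mu(\omega)=\sum_k\hat u_k(\omega-k/p)$.

The function $W(z)=1+|z|^{d+1}/p$ satisfies $\sum_k1/W(z-k)\le1+Cp$ for all $z$. Cauchy–Schwarz with the weights $W(p\omega-k)$ therefore yields
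$$\int S|\hat\mu|^2\le(1+Cp)\sum_k\int S(\xi+k/p)\,|\hat u_k(\xi)|^2\,(1+p^d|\xi|^{d+1})\,d\xi. \tag{A.4}$$
By (A3) and $s(1)\le1$, the term $k=0$ is bounded and equals $\int S|\hat u|^2+O(p)$.

Let $k\ne0$ and $z=k/p$, so that $|z|\ge1/p\ge2$. For $|\xi|\le|z|/2$, (A2) gives $S(z+\xi)\le(1+Cp|\xi|)S(z)$. For the remaining region and $l\ge\alpha+d+1$, conditions (A3) and (A2) give
$$\int_{|\xi|>|z|/2}S(z+\xi)(1+|\xi|)^{-l}\,d\xi=O\big(s(1)|z|^{d-l}\big)=O\big(pS(z)\big).$$
So the $k$th integral in (A.4) is at most $S(k/p)\{\int|u_k|^2+O(p)m_k\}$. We have $\sum_{k\ne0}S(k/p)m_k\le NB$, and by convexity
$$\int|u_k|^2\le\sum_j|c_k(P_j)|^2\int u^2\chi_j .$$
For the nugget term, the Riemann sums of $u^2\chi_j^2$ over any translate of $p\mathbb Z^d$ are at most $\int u^2\chi_j+O(p)$. Adding these estimates proves the bound for $Q(\mu)$.

Finally,
$$\mu(\varphi)-\int\varphi u=\sum_j\sum_{k\ne0}c_k(P_j)\,\widehat{\varphi u\chi_j}(-k/p).$$
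This is $O(p)$ by (3.6) and the rapid decay of the Fourier transforms. $\Box$

### A.6 Proof of Lemma 4.1

The two expressions agree by Poisson summation. The first is decreasing in $\lambda$, and it equals $E_\Omega$ for the equally spaced pattern of rate $\lambda$ with equal weights and $c_0=1$. The nugget term is minimized by equal weights. By (A1) it thus suffices to show that every pattern with $N$ points per period and $c_0=1$ satisfies
$$\sum_kq^{k^2}|c_k|^2\ge\sum_kq^{k^2N^2},\qquad0<q<1. \tag{A.5}$$

Call a continuous function $F$ on $[-1,1]$ *good* if
$$\sum_{i,j=1}^Nw_iw_jF(\cos(\vartheta_i-\vartheta_j))\ge\frac1N\sum_{l=0}^{N-1}F(\cos(2\pi l/N))$$
for all angles $\vartheta_i$ and all real $w_i$ with sum one. The good functions form a closed convex cone. With $x=\cos\vartheta$, Jacobi's triple product reads
$$\sum_kq^{k^2}e^{ik\vartheta}=\prod_{j\ge1}(1-q^{2j})\big\{(1-q^{2j-1})^2+2q^{2j-1}(1+x)\big\}.$$
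So (A.5) follows if all powers $(1+x)^l$ are good.

Let $\xi_1\le\dots\le\xi_{N-1}$ be the numbers $\cos(2\pi l/N)$, $1\le l<N$, and put $F_j(x)=\prod_{i\le j}(x-\xi_i)$. For $j<N-1$,
$$(1+x)F_j=F_{j+1}+(1+\xi_{j+1})F_j .$$
By induction, each power of $1+x$ is a nonnegative combination of $F_0,\dots,F_{N-1}$ and the functions $(1+x)^lF_{N-1}$. We show that all of these are good.

By the $q$-binomial theorem, for $0\le j<N$ the polynomial
$$B_j(z)=\prod_{l=0}^{j-1}\big(1+ze^{i\pi(2l-j+1)/N}\big)=\sum_{k=0}^jz^k\prod_{l=1}^k\frac{\sin(\pi(j-l+1)/N)}{\sin(\pi l/N)}$$
has nonnegative coefficients. If $N-j$ is odd, its zeros are the $j$ roots of $z^N=1$ nearest to $-1$. Put $z=e^{i\vartheta}$ and let $1\le j<N$. Comparing zeros shows that $(2z)^jF_j(x)$ equals $B_j^2$ if $N-j$ is odd, and $B_{j-1}B_{j+1}$ if $N-j$ is even.

Thus each $F_j(\cos\vartheta)$ is a trigonometric polynomial of degree less than $N$ with nonnegative coefficients. The left side in the definition of goodness is at least its constant term, and the right side equals that term. So $F_j$ is good.

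Finally, $F=(1+x)^lF_{N-1}$ is a positive multiple of $|(1+z)^l(1+z+\dots+z^{N-1})|^2$. This is the squared modulus of a positive definite function of $\vartheta$. The trace inequality of Appendix A.1 bounds the left side from below by $F(1)/N$. This equals the right side, since $F$ vanishes at $\xi_1,\dots,\xi_{N-1}$. $\Box$
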